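# Banded Detection of Finitely Correlated Gaussian Signals in Noise: Efficiency Uniformly in the SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

The bandwidth that a quadratic detector needs in order to detect a Gaussian signal of known covariance in white Gaussian noise is investigated, with no restriction on the signal-to-noise ratio (SNR). For a stationary signal whose correlation vanishes beyond lag $q$, it is shown that a Toeplitz detector using the lags up to $m$ attains at least the fraction $(m+1)/(m+1+q)$ of the optimal Bayesian error exponent, for every spectrum and every SNR. When $m+1=Kq$ with an integer $K\ge2$, the fraction lost is $O(1/(K\log K))$. If $q$ exceeds a constant times $\log^3K$, no banded quadratic detector improves on this order in the worst case. Both guarantees have finite-sample versions for nonstationary fields of finite range observed at arbitrary points of $\mathbb R^d$. For a fixed triangularly correlated signal of correlation length $M\ge2$, the loss at the least favorable SNR is asymptotic to $(M-1)/(4m\log^2m)$ as $m\to\infty$.

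**Keywords:** Banded quadratic detector, error exponent, Chernoff information, asymptotic relative efficiency (ARE)

## 1. INTRODUCTION

We study the detection of a Gaussian signal from observations $y=(y_1,\dots,y_n)^T$ in white noise of unit variance. The two equally likely hypotheses are

$$H_0:\ y\sim\mathcal N(0,I),\qquad H_1:\ y\sim\mathcal N(0,I+S),\tag{1}$$

where the signal covariance $S$ is known and includes the SNR.

The optimal detector thresholds $y^TS(I+S)^{-1}y$. In a sensor network this statistic couples distant sensors, even when the signal is correlated only over a short range. A banded detector thresholds $y^TQy$ with $Q_{ij}=0$ for $|i-j|>m$, so that each sensor needs only nearby measurements. We ask whether the correlation range alone determines a sufficient bandwidth, or whether the bandwidth must also grow with the SNR and the sensor density.

Banded detectors were studied by Poor and Chang [1] under a weak-signal criterion. For Markov and triangularly correlated signals they found nearly optimal performance once the bandwidth is adequate. Sung, Tong and Poor [2] compared detectors by their error exponents at a fixed SNR and designed the band by grid search. They also stated that, for a fixed bounded spectrum, the ARE of the energy detector tends to one at high SNR. Lee and Sung [3] optimized the threshold of the energy detector, and Maya, Galarza and Rey Vega [4] analyzed clusters of sensors that use only local correlations.

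These works do not give a guarantee that is uniform over signals and SNR. Neither do the classical estimates for inverses of banded matrices [5, 6]. Those call for a bandwidth proportional to the square root of the condition number of $I+S$, which can grow without bound with the SNR.

In this paper we show that the correlation range suffices. If the correlation vanishes beyond lag $q$, the best banded Toeplitz detector satisfies

$$\mathrm{ARE}\ \ge\ \frac{m+1}{m+1+q}$$

(Theorem 1). For instance, a window of $9q$ samples always retains 90% of the optimal exponent. The coefficients of the detector depend on the signal, but its bandwidth does not. For windows of $Kq$ samples and $q$ large enough, the exact order of the worst-case loss is $1/(K\log K)$ (Theorems 2 and 3). For the triangular signal of [1, 2] we also find the leading constant of the worst loss over all SNRs as $m\to\infty$ (Theorem 4).

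Several tools are borrowed. Covering dependent variables by independent subfamilies follows Janson [7], and averaging over shifted grids follows Hochbaum and Maass [8]. Local inversion has been used to estimate precision matrices [9]. Designing quadratic detectors through a concave Chernoff bound is also known [10].

Section 2 collects the results that we quote. Section 3 defines the detectors and proves the two guarantees. Section 4 gives the examples that show their sharpness, and Section 5 concludes.

## 2. Preliminaries

We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$ and $T_n(h)$ for the Toeplitz matrix with symbol $h$. Spectra are even and have absolutely summable Fourier coefficients. The operator, Frobenius and $L^2$ norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$.

**Fact 1 (Toeplitz limits and prediction [11, 12]).** For positive spectra $h$ and $k$,

$$\tfrac1n\log\det T_n(h)\to\int\log h,\qquad \tfrac1n\operatorname{tr}\big(T_n(k)^{-1}T_n(h)\big)\to\int h/k .$$

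Let $\sigma_m^2$ be the minimum of $\int|P(e^{i\omega})|^2h$ over polynomials of degree at most $m$ with $P(0)=1$. There is a positive autoregressive spectrum $h^{[m]}$ that has the same Fourier coefficients as $h$ up to lag $m$ and satisfies $\int\log h^{[m]}=\log\sigma_m^2$.

**Fact 2 (Matrix inequalities [13]).** The function $w(\lambda)=\lambda/(1+\lambda)$ is operator monotone and operator concave on $[0,\infty)$, and $\log\det$ is monotone and concave. For convex $\phi$, the map $M\mapsto\operatorname{tr}\phi(M)$ is convex and $\sum_i\phi(M_{ii})\le\operatorname{tr}\phi(M)$. If $M\succeq0$ and $P_1,\dots,P_N$ are orthogonal projections with sum $I$, then $M\preceq N\sum_cP_cMP_c$.

We also use Hadamard's inequality and the monotonicity and interlacing of eigenvalues.

**Fact 3 (Model spaces [14]).** Let $B$ be a real polynomial of degree $q$ with no zero in $|z|\le1$, and put $\Theta(z)=z^{m+q}B(1/z)/B(z)$. The space $\{P/B:\deg P<m+q\}$, with the $L^2$ norm of the unit circle, has the reproducing kernel

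$$\frac{1-\overline{\Theta(\zeta)}\Theta(z)}{1-\bar\zeta z}.$$

The reproducing identity is rational in $\zeta$, so it also holds outside the disc, away from the zeros of $B$.

## 3. Asymptotic Relative Efficiency

Let the sensors be located at $x_1,\dots,x_n\in\mathbb R^d$. We say that $S$ has *range* $q$ if $S_{ij}=0$ whenever $\|x_i-x_j\|_\infty>q$. The benchmark is the Chernoff information

$$C(S)=\max_{0\le s\le1}C_s(S),\qquad C_s(S)=\tfrac12\operatorname{tr}\big[\log(I+sS)-s\log(I+S)\big].$$

Let $P_z$ be the coordinate projection onto the sensors in the window $z+[0,\ell)^d$. For a function $\kappa\ge0$ with $\kappa(0)=0$, the *window detector* thresholds $y^TQ_\kappa y$, where

$$Q_\kappa=\ell^{-d}\int_{\mathbb R^d}\kappa(P_zSP_z)\,dz .\tag{2}$$

It couples only sensors at distance less than $\ell$. For $\kappa=w$ it adds up the log-likelihood ratios of the windows.

In the *stationary case*, $x_i=i$ and $S=T_n(f)$, where $f\not\equiv0$ is a nonnegative even trigonometric polynomial. The range is then $\deg f$. The optimal detector has error exponent [2]

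$$C(f)=\max_sC_s(f),\qquad C_s(f)=\tfrac12\int\big[\log(1+sf)-s\log(1+f)\big].$$

The maximizing $s$ is determined by

$$\int\frac f{1+sf}=\int\log(1+f).\tag{3}$$

It lies in $(0,\frac12]$, because $x/(1+x/2)\le\log(1+x)$.

### 3.1 Error Exponent and ARE

Let $P_{e,n}$ be the average error probability. We define $E_m(f)$ as the supremum of $\liminf-\frac1n\log P_{e,n}$ over the detectors $y^TT_n(g)y\ge\tau_n$, where $g\ge0$ is an even trigonometric polynomial of degree at most $m$. These are the banded detectors of [2] with a free threshold.

We define $\overline E_m(f)\ge E_m(f)$ as the supremum of the corresponding $\limsup$ over all detectors $y^TQ_ny\ge\tau_n$ whose matrices vanish for $|i-j|>m$. Here $Q_n$ need not be Toeplitz or definite. Put

$$\mathrm{ARE}_m=E_m/C,\qquad \overline{\mathrm{ARE}}_m=\overline E_m/C .$$

Our guarantees hold for the smaller class and our converses for the larger one.

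For $0<s<1$ and $0\preceq Q\prec I/(1-s)$, define the concave function

$$J_s(Q)=\tfrac s2\log\det\big(I-(1-s)Q\big)+\tfrac{1-s}2\log\det\big(I+sQ(I+S)\big).$$

We use the notation $G=(I+S)^{-1}$, $W=w(S)=I-G$, $A=G+sW$ and

$$\phi_s(x)=-s\log(1-(1-s)x)-(1-s)\log(1+sx).$$

**Lemma 1.** *For some $\tau$, both error probabilities of the detector $y^TQy\ge\tau$ are at most $e^{-J_s(Q)}$. Moreover,*

$$C_s(S)-J_s(Q)=\tfrac12\operatorname{tr}\phi_s(X),\qquad X=A^{-1/2}(Q-W)A^{-1/2}.\tag{4}$$

*Proof:* Markov's inequality bounds the false alarm and miss probabilities by $e^{-e_0}$ and $e^{-e_1}$, where

$$2e_0=(1-s)\tau+\log\det(I-(1-s)Q),\qquad 2e_1=-s\tau+\log\det(I+sQ(I+S)).$$

Since $se_0+(1-s)e_1=J_s(Q)$ for every $\tau$, it suffices to choose $\tau$ with $e_0=e_1$.

Direct substitution gives $J_s(W)=C_s(S)$. Then (4) follows from $I-(1-s)Q=A-(1-s)(Q-W)$ and

$$\det(I+sQ(I+S))=\det(I+S)\det\big(A+s(Q-W)\big).\qquad\blacksquare$$

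In the stationary case we write $h=(1+f)/(1+sf)$.

**Lemma 2.** *Consider the stationary case and fix $s\in(0,1)$.*

*(i) If $g$ is even, $\deg g\le m$ and $0\le g\le1/(1-s)$, then*

$$E_m(f)\ge C_s(f)-\tfrac12\int\phi_s\big((g-w(f))h\big).$$

*(ii) If $0\le\kappa<1/(1-s)$ and $\ell=m+1$, then $E_m(f)\ge\limsup J_s(Q_\kappa)/n$.*

*Proof:* Suppose that $S$ stays bounded and $Q$ stays in $0\preceq Q\preceq cI$ with $c<1/(1-s)$. By interlacing, perturbations of $S$ and $Q$ of bounded rank then change $J_s$ by $O(1)$.

For (i), first let $\max g<1/(1-s)$. Replace $T_n(f)$ and $T_n(g)$ by the corresponding circulant matrices and apply Lemma 1. In general, apply this case to $(1-\eta)g$ and let $\eta\downarrow0$.

For (ii), put $\Phi=\kappa(T_\ell(f))$ and $g(\omega)=\ell^{-1}\sum_{j,k}\Phi_{jk}e^{i(j-k)\omega}$. Then $0\le g\le\|\Phi\|$, and $Q_\kappa$ agrees with $T_n(g)$ outside two $m\times m$ corner blocks. Only finitely many different window matrices occur, so $c$ can be chosen independently of $n$. ∎

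For the converses, let $D(h_0\|h_1)=\frac12\int[h_0/h_1-1-\log(h_0/h_1)]$.

**Lemma 3.** *If positive spectra $h_0,h_1$ have the same Fourier coefficients up to lag $m$, then*

$$\overline E_m(f)\le\max\{D(h_0\|1),\,D(h_1\|1+f)\}.$$

*Proof:* Let $\mathsf P_j=\mathcal N(0,T_n(h_j))$. The statistic $T=y^TQ_ny$ has the same mean $\bar T$ under $\mathsf P_0$ and $\mathsf P_1$.

Under either law, $T-\bar T$ is a linear combination of independent centered $\chi_1^2$ variables. Its fourth moment is therefore at most $15\,\mathrm{Var}(T)^2$, and Hölder's inequality gives $\mathbb E|T-\bar T|\ge(\mathrm{Var}(T)/15)^{1/2}$. By Cauchy–Schwarz, each of the events $T\ge\bar T$ and $T\le\bar T$ has probability at least $1/60$. Consequently, for each $n$, either $\mathsf P_0(T\ge\tau_n)\ge1/60$ or $\mathsf P_1(T<\tau_n)\ge1/60$.

Under $\mathsf P_j$, the log-likelihood ratio of $\mathsf P_j$ against $H_j$ has variance $O(n)$. By Fact 1, its mean is $n(D_j+o(1))$, where $D_0,D_1$ are the two divergences in the statement. A change of measure gives $P_{e,n}\ge\exp\{-n(\max_jD_j+o(1))\}$. ∎

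When $s$ satisfies (3), we have $D(h\|1)=D(h\|1+f)=C(f)$. Hence, for every positive spectrum $k$,

$$\begin{aligned}D(k\|1)&=C(f)+D(k\|h)+\tfrac{1-s}2\textstyle\int w(f)(k-h),\\ D(k\|1+f)&=C(f)+D(k\|h)-\tfrac s2\textstyle\int w(f)(k-h).\end{aligned}\tag{5}$$

### 3.2 A Guarantee for Every Bandwidth

**Theorem 1.** *Let $S$ have range $q\ge0$, let $\ell>0$, and put $p=(\ell/(\ell+q))^d$. Some window detector of side $\ell$ has both error probabilities at most $e^{-pC(S)}$. In the stationary case with $\deg f\le q$,*

$$\mathrm{ARE}_m(f)\ge\frac{m+1}{m+1+q}\qquad\text{for all }m\ge0 .$$

*Proof:* Fix $s\in(0,1)$. By Lemmas 1 and 2, it suffices to find $\kappa$, depending only on $s$ and $p$, such that $J_s(Q_\kappa)\ge pC_s(S)$.

*Two groupings of the windows.* Let $t$ be uniform on $[0,\ell)^d$ and $u$ uniform on $[0,\ell+q)^d$. Put

$$S^t=\sum_{z\in t+\ell\mathbb Z^d}P_zSP_z,\qquad R_u=\sum_{z\in u+(\ell+q)\mathbb Z^d}P_z,\qquad S_u=R_uSR_u .$$

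Then $\mathbb ER_u=pI$. Distinct windows in $R_u$ are uncorrelated, so $S_u$ is block diagonal, as is $S^t$. Thus every function $b$ with $b(0)=0$ satisfies

$$\mathbb E\,b(S^t)=\ell^{-d}\int_{\mathbb R^d}b(P_zSP_z)\,dz=p^{-1}\,\mathbb E\,b(S_u).\tag{6}$$

*A change of variable.* The map $V(x)=sx/(1+sx)$ takes $[0,\frac1{1-s})$ onto $[0,s)$. Factoring out $\det(I+sQ)$ gives

$$2J_s(Q)=(1-s)\log\det(I+SV(Q))-\operatorname{tr}\chi(V(Q)),\tag{7}$$

where $\chi(V(x))=\phi_s(x)$. Explicitly,

$$\chi(v)=\log(1-v)-s\log(1-v/s)=\sum_{k\ge2}\frac{s^{1-k}-1}k\,v^k .$$

The coefficients are positive. Hence $\chi$ is strictly convex and $\chi(pv)\le p^2\chi(v)$. Define

$$\psi(\lambda)=\max_{0\le v<s}\big[(1-s)\log(1+\lambda v)-p\chi(v)\big].$$

Let $v(\lambda)$ be the maximizer, so that $v(0)=0$. We choose $\kappa$ by $V(\kappa(\lambda))=p\,v(\lambda)$.

*The exponent of this detector.* We have $Q_\kappa=\mathbb E\,\kappa(S^t)$. Operator concavity of $V$, convexity of $\phi_s$ and (6) give

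$$V(Q_\kappa)\succeq p\,\mathbb E\,v(S^t)=\mathbb E\,v(S_u),$$

$$\operatorname{tr}\phi_s(Q_\kappa)\le\mathbb E\operatorname{tr}\chi(p\,v(S^t))\le p\,\mathbb E\operatorname{tr}\chi(v(S_u)).$$

The function $V\mapsto\log\det(I+S^{1/2}VS^{1/2})$ is monotone and concave. Also $\det(I+Sv(S_u))=\det(I+S_uv(S_u))$, since $v(S_u)=R_uv(S_u)R_u$. Therefore (7) yields

$$2J_s(Q_\kappa)\ge\mathbb E\operatorname{tr}\psi(S_u).\tag{8}$$

*Comparison with the optimal detector.* Put $V_*=V(W)$ and $B_u=S^{1/2}R_uS^{1/2}$. The matrices $B_u$ and $S_u$ have the same eigenvalues $\lambda_i$. Let $v_i$ be the diagonal entries of $V_*$ in an orthonormal eigenbasis of $B_u$. By Hadamard's inequality and Fact 2,

$$\operatorname{tr}\psi(S_u)\ge\sum_i\big[(1-s)\log(1+\lambda_iv_i)-p\chi(v_i)\big]\ge(1-s)\log\det(I+B_uV_*)-p\operatorname{tr}\chi(V_*).$$

With $M=S^{1/2}V_*S^{1/2}$, we have

$$\log\det(I+B_uV_*)=\log\det(I+R_uMR_u)\ge\operatorname{tr}\big(R_u\log(I+M)\big).$$

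The inequality is Jensen's, applied to each eigenvector of the compression of $M$ to the range of $R_u$. The expectation of the right side is $p\log\det(I+SV_*)$. By (7) and (8), we conclude that $J_s(Q_\kappa)\ge pJ_s(W)=pC_s(S)$. ∎

### 3.3 Windows Longer than the Correlation Range

For $\ell=Kq$, Theorem 1 bounds the loss by $d/K$. Adding up the log-likelihood ratios of the windows does better by a logarithmic factor.

**Theorem 2.** *Let $S$ have range $q>0$, let $K\ge2$ be an integer, and let $\ell=Kq$. There is a constant $c_d$, depending only on $d$, such that for a suitable threshold the window detector $Q_w$ has both error probabilities at most*

$$\exp\Big\{-\Big(1-\frac{c_d}{K\log K}\Big)C(S)\Big\}.$$

*In the stationary case with an integer $q\ge\deg f$ and $m+1\ge Kq$,*

$$1-\mathrm{ARE}_m(f)\le\frac{c_1}{K\log K}.$$

*Proof:* Let $b(\lambda)=\min(1,\lambda)^2$ and $b_\Lambda(\lambda)=\mathbf 1\{\lambda>\Lambda\}$. We show that, for all $s\in(0,1)$ and $\Lambda\ge1$,

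$$C_s(S)-J_s(Q_w)\le c_d'\Big[\frac\Lambda{K^2}\operatorname{tr}b(S)+\frac1K\operatorname{tr}b_\Lambda(S)\Big].\tag{9}$$

This suffices. Indeed,

$$C_{1/2}(S)=\frac14\sum_i\log\Big(1+\frac{\lambda_i^2}{4(1+\lambda_i)}\Big),$$

where the $\lambda_i$ are the eigenvalues of $S$. So $C_{1/2}(S)$ is at least an absolute constant times each of $\operatorname{tr}b(S)$ and $\log K\cdot\operatorname{tr}b_{\sqrt K}(S)$. Take $\Lambda=\sqrt K$ and apply Lemmas 1 and 2.

Write the shift as $t=t_0+qj$, with $t_0$ uniform on $[0,q)^d$ and $j$ uniform on $\{0,\dots,K-1\}^d$. By concavity of $J_s$, we may fix $t_0$ and prove (9) for $Q=\mathbb E\,w(S^t)$, where $\mathbb E$ now averages over $j$. We call the cubes of side $q$ in the grid through $t_0$ *cells*.

Put $N=2^d$. Color the cubes of any grid of side at least $q$ by the parities of their indices. Distinct cubes of the same color are uncorrelated. Fact 2 therefore gives $S\preceq NS^t$.

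*Step 1: Reduction to a Frobenius norm.* Let $G_t=(I+S^t)^{-1}$ and

$$Y_t=G^{-1/2}(G-G_t)G^{-1/2},\qquad Y=\mathbb EY_t .$$

Since $0\prec G_t\preceq NG$, we have $\|Y_t\|\le N$.

In (4), $Q-W=G^{1/2}YG^{1/2}\preceq G\preceq A$. Hence $X\preceq I$ and $\|X\|_F\le\|Y\|_F$. Also $W\preceq w(NS^t)\preceq Nw(S^t)$, so $G+sQ\succeq A/N$. Every eigenvalue $x$ of $X$ thus satisfies $1-(1-s)x\ge s$ and $1+sx\ge1/N$. Using $\log(1+y)\ge y/(1+y)$, we obtain

$$\phi_s(x)\le\frac{s(1-s)^2x^2}{1-(1-s)x}+\frac{s^2(1-s)x^2}{1+sx}\le2Nx^2 .$$

It follows that

$$C_s(S)-J_s(Q)\le N\|Y\|_F^2 .\tag{10}$$

*Step 2: The error for one shift.* Let $Z$ be the set of sensors whose cell touches the boundary of its window in the tiling $t$, and let $P_Z$ be the projection onto $Z$. Each cell is such a boundary cell with probability $\delta=1-(1-2/K)^d\le2d/K$. The matrix $F_t=S-S^t$ is supported on $Z\times Z$.

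Let $B$ be the block diagonal part of $S$ with respect to the cells. A subscript $Z$ on $S$, $S^t$, $B$ or $G$ denotes the principal submatrix on $Z$. Coloring the cells shows that $S_Z$ and $(S^t)_Z$ both lie between $0$ and $NB_Z$. So $-NB_Z\preceq F_t\preceq NB_Z$ on $Z$.

The resolvent identity gives

$$Y_t=-G^{1/2}F_tG_tG^{-1/2},\qquad\|G_tG^{-1/2}\|^2=\|G_t(I+S)G_t\|\le N .\tag{11}$$

The $k$th singular value of $Y_t$ is therefore at most $\min\{N,\sqrt N\sigma_k(F_t)\}$. Comparing the positive and the negative eigenvalues of $F_t$ separately with those of $NB_Z$, we get

$$\|Y_t\|_F^2\le2N^3\operatorname{tr}b(B_Z).\tag{12}$$

*Step 3: Averaging over shifts.* Put $\Xi_t=G^{1/2}P_ZG^{1/2}$. Let $\Pi_t$ be its spectral projection for the interval $[(1+N\Lambda)^{-1},\infty)$. Since $\mathbb E\,\Xi_t=\delta G\preceq\delta I$,

$$\mathbb E\,\Pi_t\preceq2N\Lambda\delta I .$$

For any matrix $U$, Cauchy–Schwarz gives

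$$\langle U,\mathbb E\,\Pi_tY_t\rangle^2\le\mathbb E\|\Pi_tU\|_F^2\ \mathbb E\|Y_t\|_F^2\le2N\Lambda\delta\,\|U\|_F^2\ \mathbb E\|Y_t\|_F^2 .$$

Hence

$$\|\mathbb E\,\Pi_tY_t\|_F^2\le2N\Lambda\delta\,\mathbb E\|Y_t\|_F^2 .\tag{13}$$

By (11), the range of $Y_t$ lies in that of $\Xi_t$. The nonzero eigenvalues of $\Xi_t$ are those of $G_Z$, and

$$G_Z\succeq(I+S_Z)^{-1}\succeq(I+NB_Z)^{-1}.$$

So $(I-\Pi_t)Y_t$ has rank at most $\operatorname{tr}b_\Lambda(B_Z)$, and

$$\|\mathbb E(I-\Pi_t)Y_t\|_F^2\le N^2\,\mathbb E\operatorname{tr}b_\Lambda(B_Z).\tag{14}$$

Finally, the part of $B$ belonging to one color is a principal submatrix of $S$. Interlacing gives $\mathbb E\operatorname{tr}b(B_Z)=\delta\operatorname{tr}b(B)\le\delta N\operatorname{tr}b(S)$, and likewise for $b_\Lambda$. Combining (12)–(14),

$$\|Y\|_F^2\le8N^5\Lambda\delta^2\operatorname{tr}b(S)+2N^3\delta\operatorname{tr}b_\Lambda(S).$$

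Together with (10), this proves (9). ∎

## 4. Examples

### 4.1 A Signal with the Worst-Case Loss

The order in Theorem 2 is attained by a spectrum that is flat over most frequencies and has a strong band cut by narrow notches. The band occupies a fraction of order $1/\log K$ of the frequencies. This keeps $C(f)$ bounded and keeps the optimal $s$ away from zero.

**Theorem 3.** *There are absolute constants $c,c_0>0$ with the following property. For all integers $K\ge2$ and $q\ge c_0\log^3K$, there is a spectrum $f$ of degree at most $q$ such that*

$$1-\overline{\mathrm{ARE}}_m(f)\ge\frac c{K\log K}\qquad\text{for all }m\le Kq .$$

*Proof:* *The spectrum.* Set

$$L=4K,\quad\beta=1200,\quad\rho=(\beta L)^2,\quad\alpha=\frac1{10\log(2+2\rho)},\quad r=\lfloor q/2\rfloor .$$

Let $\Gamma$ be the convolution of the indicator of $[-3\alpha/2,3\alpha/2]$ with the probability kernel proportional to $\cos^{2r}(\omega/2)$. That kernel has mass at most $(2r+1)e^{-r\alpha^2/16}$ outside $[-\alpha/2,\alpha/2]$. For $c_0$ large, this mass is at most $\rho^{-2}$, and $r\alpha\ge2\pi$. Thus $\Gamma$ has degree at most $r$ and satisfies

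$$0\le\Gamma\le1,\qquad\Gamma\ge\tfrac12\ \text{ for }|\omega|\le\alpha,\qquad\Gamma\le\rho^{-2}\ \text{ for }2\alpha\le|\omega|\le\pi .$$

Take

$$f(\omega)=1+\rho\,\Gamma(\omega)(1-\cos r\omega).$$

For $|\omega|\ge2\alpha$ we have $1\le f\le2$, and hence $f/(1+f/10)-\log(1+f)>0.2$. The arc $|\omega|\le2\alpha$ has normalized measure below $0.02$ and contributes less than $0.07$ to $\int\log(1+f)$. So $C_s(f)$ is increasing at $s=1/10$. The optimal $s$ therefore lies in $[\frac1{10},\frac12]$, and also $C(f)\le1$.

*A perturbation outside the band.* Let

$$U(\theta)=\cos(2L\theta)\Big(\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\Big)^2,\qquad u(\omega)=\Gamma(\omega)U(r\omega).$$

We have $|U|\le1$, $\int|U|\le1/L$, and $U\ge\frac12$ for $|\theta|\le1/(2L)$. All frequencies of $U$ exceed $L$ in modulus. So those of $u$ are at least $Lr>Kq$ in modulus.

Since $r\alpha\ge2\pi$, counting periods shows that every nonnegative $2\pi$-periodic $\psi$ satisfies

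$$\int_{|\omega|\le\alpha}\psi(r\omega)\ge\frac\alpha{2\pi}\int\psi,\qquad\int_{|\omega|\le2\alpha}\psi(r\omega)\le\alpha\int\psi .$$

In particular, $\int u^2\le\alpha/L+\rho^{-4}\le2\alpha/L$.

We next bound $\mu=-\int w(f)u=\int u/(1+f)$ from below. Write $\theta\in(-\pi,\pi]$ for $r\omega$ modulo $2\pi$.

- Where $|\theta|\le1/(2L)$, the integrand is nonnegative. If also $|\omega|\le\alpha$ and $|\theta|\le\rho^{-1/2}$, it is at least $1/10$. This contributes at least $\alpha/(20\pi^2\sqrt\rho)$.
- Where $|\theta|>1/(2L)$ and $|\omega|\le2\alpha$, its modulus is at most $1/(\rho(1-\cos\theta))$. This costs at most $2\alpha L/\rho$.
- The set $|\omega|>2\alpha$ costs at most $\rho^{-2}\le\alpha L/\rho$.

Therefore

$$\mu\ge\frac\alpha{20\pi^2\beta L}-\frac{3\alpha}{\beta^2L}\ge\frac\alpha{400\beta L}.$$

*The converse.* Let $h_0=h+\eta u$ and $h_1=h-\eta u$, with $0<\eta\le\frac12$. These spectra agree up to lag $Kq$. Since $h\ge1$, they are positive and $D(h_j\|h)\le\frac12\eta^2\int u^2$. By (5), both divergences in Lemma 3 are at most

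$$C(f)-\frac{\eta\mu}{20}+\frac{\eta^2\alpha}L .$$

Choose $\eta$ to be a small absolute constant. The gap below $C(f)$ is then at least a constant times $\alpha/L$, which has order $1/(K\log K)$. Since $C(f)\le1$, the claim follows. ∎

### 4.2 Triangularly Correlated Signal

Let $f=\rho f_\circ$, where $\rho$ is the SNR and

$$f_\circ(\omega)=\frac1M\Big(\frac{\sin(M\omega/2)}{\sin(\omega/2)}\Big)^2$$

has the correlations $r_k=(1-|k|/M)_+$. Theorem 1 gives $\mathrm{ARE}_m\ge(m+1)/(m+M)$ at every SNR.

For $m<M$ this has the right order. Let $\tilde f$ be the Fourier truncation of $f$ at lag $m$, and apply Lemma 3 with $h_0=1+\tilde f/2$ and $h_1=1+f-\tilde f/2$. As $\rho\to0$, both divergences are asymptotic to $\frac{\rho^2}{16}\sum_{|k|\le m}r_k^2$, while $C(f)\sim\frac{\rho^2}{16}\sum_kr_k^2$. Since $\sum_kr_k^2=(2M^2+1)/(3M)$,

$$\frac{m+1}{m+M}\le\inf_{\rho>0}\mathrm{ARE}_m\le\inf_{\rho>0}\overline{\mathrm{ARE}}_m\le\frac{3(m+1)}M .$$

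For large $m$, the loss is governed by the zeros of the spectrum. The triangular spectrum has $M-1$ zeros, each of second order, so the next theorem applies with $\nu=M-1$ when $M\ge2$.

**Theorem 4.** *Let $f_\circ$ be a fixed nonnegative even trigonometric polynomial with exactly $\nu\ge1$ zeros $\omega_1,\dots,\omega_\nu$ in $(-\pi,\pi]$, and suppose that $f_\circ''(\omega_j)>0$ for every $j$. Then, as $m\to\infty$,*

$$\sup_{\rho>0}\big[1-\mathrm{ARE}_m(\rho f_\circ)\big]\sim\frac\nu{4m\log^2m}.$$

*The same holds for $\overline{\mathrm{ARE}}_m$. In both cases the supremum is asymptotically attained at $\rho=m^2\sqrt{\log m}$.*

*Proof:* Let $q=\deg f_\circ$, and let $s$ satisfy (3). As $\rho\to\infty$, the right side of (3) is $\log\rho+O(1)$. This forces $s\rho\to\infty$, since otherwise the left side would have order $\rho$ along a subsequence. Hence $\int sf/(1+sf)\to1$, and

$$s\sim1/\log\rho,\qquad C(f)\sim\tfrac12\log\rho .\tag{15}$$

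*Spectral factors.* Write $1+tf_\circ$ as a constant times $|B_t(e^{i\omega})|^2$, where $B_t$ is a real polynomial with $B_t(0)=1$ and no zero in the closed unit disc. Put $\epsilon_j(t)=(tf_\circ''(\omega_j)/2)^{-1/2}$.

Taylor expansion at $\omega_j$ shows that, as $t\to\infty$, $B_t$ has $\nu$ zeros of the form $e^{i\omega_j}(1+\epsilon_j(t)+O(1/t))$. Its other zeros converge to points outside the closed disc. Therefore $1/h=\gamma|F|^2$ on the circle, with $\gamma>0$ and

$$F(z)=\frac{B_{s\rho}(z)}{B_\rho(z)}=\Omega(z)\prod_{j=1}^\nu\frac{1-b_jz}{1-a_jz}.$$

Here $\Omega\to1$ uniformly on a fixed disc $|z|\le r_0$ with $r_0>1$, and

$$a_j=e^{-i\omega_j}\big(1-\epsilon_j(\rho)(1+o(1))\big),\qquad b_j=e^{-i\omega_j}\big(1-\epsilon_j(s\rho)(1+o(1))\big).$$

Since $\epsilon_j(\rho)=\sqrt s\,\epsilon_j(s\rho)$ and $s\to0$, we have $|1-a_jz|\le(1+o(1))|1-b_jz|$ on the circle. In particular $|1/F|\le1+o(1)$ there. Partial fractions give

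$$F(z)=\sum_j\frac{d_j}{1-a_jz}+R(z),\qquad d_j=(1+o(1))(1-|b_j|).$$

The remainder $R$ is analytic, and by the maximum principle uniformly bounded, on $|z|\le r_0$. The functions $\theta_j=d_j/((1-a_jz)F)$ satisfy $|\theta_j|\le1+o(1)$ on the circle. All these estimates are independent of $m$.

*Upper bound on the loss.* Let $F_m$ be the Fejér mean of $F$ of degree $m$, and define $g$ by

$$1-(1-s)g=\gamma|F_m|^2 .$$

Fejér means do not increase the supremum norm, and $\gamma|F|^2=1/h\le1$. Hence $0\le g\le1/(1-s)$.

Put $e=F_m/F-1$. It is analytic on the closed disc and vanishes at $0$. The Fejér mean of $1/(1-a_jz)$ is $(1-k_j(z))/(1-a_jz)$, where

$$k_j(z)=\frac1{m+1}\sum_{l=1}^{m+1}(a_jz)^l .$$

The Fejér mean of $R$ differs from $R$ by $O(1/m)$. Thus, on the circle,

$$e=-\sum_j\theta_jk_j+O(1/m).$$

In particular, $e$ is uniformly bounded.

We have $\|k_j\|_2^2\le1/m$ and also $\|k_j\|_2^2=O(\sqrt\rho/m^2)$. Outside any fixed neighborhood of $\omega_j$, $k_j=O(1/m)$. So $\int|k_ik_j|=O(m^{-3/2})$ for $i\ne j$. For $\rho$ above a fixed $\rho_0$, it follows that

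$$\|e\|_2^2\le(1+o(1))\frac\nu m+O(m^{-3/2})\qquad\text{and}\qquad\|e\|_2^2=O\Big(\frac{\sqrt\rho}{m^2}\Big),\tag{16}$$

where $o(1)$ refers to $\rho\to\infty$.

Let $\xi=|1+e|^2$. The integrand in Lemma 2(i) equals

$$-s\log\xi-(1-s)\log\frac{1-s\xi}{1-s}=s(\xi-1-\log\xi)+O(s^2|e|^2).$$

Here $\int(\xi-1)=\|e\|_2^2$, and $\int\log\xi\ge0$ by Jensen's formula. With (15), we obtain

$$1-\mathrm{ARE}_m\le(1+o(1))\,\frac{\|e\|_2^2}{\log^2\rho}.$$

Fix $\varepsilon\in(0,1)$, and let $m\to\infty$.

- For $\rho\ge m^{2-\varepsilon}$, the first bound in (16) makes the loss at most $(1+o(1))\nu/((2-\varepsilon)^2m\log^2m)$.
- For $\rho_0\le\rho\le m^{2-\varepsilon}$, the second bound makes it $O(m^{-1-\varepsilon/2})$.
- For $\rho\le\rho_0$, apply (9) with $\Lambda=1+\rho_0\max f_\circ$ and $K=\lfloor(m+1)/q\rfloor$. Its second term vanishes, so the loss is $O(m^{-2})$.

Letting $\varepsilon\downarrow0$ proves the upper bound.

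*Lower bound on the loss.* Take $\rho=m^2\sqrt{\log m}$. Then $m\epsilon_j(\rho)\to0$ and $m\epsilon_j(s\rho)\to\infty$. Apply Fact 1 to $h$, for which $\int\log h=-\log\gamma$. It gives

$$\Delta:=\int\log h^{[m]}-\int\log h=\log\Big(1+\min_P\|P/F-1\|_2^2\Big),$$

where the minimum is over $\deg P\le m$ with $P(0)=1$.

The function $(P/F-1)/z$ belongs to the space of Fact 3 with $B=B_{s\rho}$. At $\zeta_j=1/a_j$ it takes the value $-a_j$.

At $\zeta_j$, each of the $q$ Blaschke factors of $\Theta(z)/z^m$ has squared modulus

$$1+O\big(\epsilon_j(\rho)/\epsilon_j(s\rho)\big)=1+o(m\epsilon_j(\rho)).$$

Hence $|\Theta(\zeta_j)|^2=1+(2+o(1))m\epsilon_j(\rho)$. The Gram matrix of the reproducing kernels at $\zeta_1,\dots,\zeta_\nu$ therefore has diagonal entries $(1+o(1))m$ and off-diagonal entries $O(1)$. Since $|a_j|\to1$, every interpolant has squared norm at least $(1-o(1))\nu/m$. Thus $\Delta\ge(1-o(1))\nu/m$.

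Put $\eta=s\min(\Delta,\nu/m)$, and take $h_0=(1+\eta)h^{[m]}$ and $h_1=(1+\eta)h$. These spectra agree up to lag $m$. Using $\int h^{[m]}=\int h\le1/s$, we find

$$D(h_0\|1)=C(f)+\tfrac12\Big[\eta\int h-\Delta-\log(1+\eta)\Big]\le C(f)-\tfrac12\log(1+\eta),$$

$$D(h_1\|1+f)=C(f)+\tfrac12\Big[\eta\int\frac1{1+sf}-\log(1+\eta)\Big]=C(f)-(1-o(1))\frac\eta2 .$$

Lemma 3 and (15) now give

$$1-\overline{\mathrm{ARE}}_m\ge(1-o(1))\frac\nu{m\log^2\rho}=(1-o(1))\frac\nu{4m\log^2m}.$$

Since $\mathrm{ARE}_m\le\overline{\mathrm{ARE}}_m$, both assertions follow. ∎

## 5. Conclusions

For Gaussian signals of known covariance and finite correlation range in white Gaussian noise, a sufficient bandwidth can be chosen from the range alone. In the stationary case the ARE is at least $(m+1)/(m+1+q)$ at every SNR. For windows of $Kq$ samples with $q\ge c_0\log^3K$, the worst-case loss has order exactly $1/(K\log K)$. For a fixed spectrum of finite range whose $\nu\ge1$ zeros are all of second order, the worst loss over all SNRs is asymptotic to $\nu/(4m\log^2m)$.

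We have not determined the best constant in the worst-case bound. Our converses cover thresholded quadratic forms and make no claim about other local statistics.
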